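# Recovering a target on the hypercube from the approximate fixed points of least squares variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares variational inference (LSVI) approximates a target by repeatedly regressing its log-density on the sufficient statistics of an exponential family. Its fixed points are unnormalised densities, and a multimodal target may have exponentially many of them. We show that, for product families, the target can be recovered by adding up well-separated approximate fixed points. The result covers every positive target on $\{-1,1\}^d$, and more generally multi-affine log-densities of bounded variables. Let $2\sigma^2$ and $L$ bound the squared Frobenius norm and the spectral norm of the Hessian of the log-density. For binary variables, the smallest such $\sigma^2$ is the supremum of the rescaled residual variance of the regression. The sum matches the log-evidence, and matches the target in both Kullback–Leibler divergences, up to $\mathcal O\big((1+L)^2\sigma^2\log^2(e+d/\sigma^2)\big)$. No convexity, high-temperature or low-complexity assumption is needed, and for bounded $L$ the bound is optimal up to the logarithms. We deduce nearly optimal bounds on the error of the usual mean-field approximation. For dense exponential random graph models on $N$ vertices with fixed subgraphs and bounded coefficients, this error is $\mathcal O(N\log^2N)$, whereas bounds based on the width of the gradient set give $\mathcal O(N^{3/2})$.

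## 1 Introduction

This paper concerns the accuracy of variational inference (VI) for targets that may have many modes. Let $\pi=e^f$ be an unnormalised density with integral $Z$, and let $\bar\pi=\pi/Z$. The error of mean-field VI is
$$
\Delta\coloneqq\min_{p\ \text{product}}\mathrm{KL}(p\mid\bar\pi).\tag{1}
$$
Le Fay, Chopin and Barthelmé [1], building on Salimans and Knowles [2], solve such problems without gradients by iterating a least squares regression of $f$. Their scheme, LSVI, works with unnormalised densities, so each fixed point carries its own estimate of $Z$. Its analysis assumes a convex objective, which excludes multiple isolated optima.

The regression also suggests a measure of accuracy: half the residual variance was proposed in [2] as an estimate of the KL divergence. Dehaene [3] justifies a similar estimate asymptotically for Laplace approximations of log-concave targets. Lacker, Mukherjee and Yeung [4] bound $\Delta$ by the squared mixed derivatives of $f$ for strongly log-concave targets. Without a shape constraint, a small residual is not enough, since the approximation may miss other modes.

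The theory of nonlinear large deviations [5–9] dispenses with convexity. It assumes instead that the set of gradients of $f$ has low complexity, which forces the number of relevant modes to be subexponential. Its error terms can also be far larger than the residual variance. For an Ising model with interaction matrix $J$, the residual variance is at most $\|J\|_F^2/2$, while the bound of [8] is of order $\sqrt d\,\|J\|_F$.

We show that, for a Hessian of bounded spectral norm, the residual and the multiplicity of approximate fixed points account for the whole error, up to logarithms. The second contribution is removed by adding these points together.

### 1.1 Outline and contributions

Section 2 describes LSVI for product families and multi-affine $f$, a setting that includes all positive binary targets. It introduces a uniform bound $\sigma^2$ on the rescaled residual variance and a bound $L$ on the spectral norm of the Hessian.

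Section 3 contains the main result. The sum of well-separated approximate fixed points, each with the mass that the unnormalised objective assigns to it, approximates $\pi$ with error $\mathcal O((1+L)^2\sigma^2\log^2(e+d/\sigma^2))$. The number of terms may be exponential in $d$.

Section 4 turns this into a two-sided estimate of $\Delta$, and gives two conditions under which one exact fixed point suffices. Section 5 treats pairwise models, exponential random graphs, and variable selection with a diagonally dominant design. Section 6 discusses limitations. All proofs are in Appendix B.

## 2 Exact LSVI for product families

Densities are taken with respect to $\nu=\nu_1\otimes\dots\otimes\nu_d$.

**Assumption 2.1.** Each $\nu_i$ is a probability measure on $[-1,1]$ that is not a point mass. The log-target $f$ is multi-affine, that is, affine in each coordinate separately.

Every function on $\{-1,1\}^d$ has a unique multi-affine extension. Hence the assumption puts no restriction on $f$ in the *binary case*, where $\nu$ is uniform on $\{-1,1\}^d$.

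The variational family consists of the product densities
$$
p_\eta(x)=\exp\{\eta^\top x-A(\eta)\},\qquad\eta\in\mathbb R^d,
$$
where $A$ is the log-partition function. We write $\mathbb E_\eta$ for expectations under $p_\eta$, $m(\eta)=\nabla A(\eta)$ for the mean, and $v_i(\eta)\le1$ for the coordinate variances. In particular, $m$ is 1-Lipschitz. The evidence lower bound is
$$
\mathcal E(\eta)\coloneqq\mathbb E_\eta[f-\log p_\eta]=\log Z-\mathrm{KL}(p_\eta\mid\bar\pi).
$$
Among the multiples of $p_\eta$, the unnormalised divergence $\int q\log(q/\pi)+Z-\int q$ used in [1] is minimised by
$$
q_\eta(x)\coloneqq e^{\mathcal E(\eta)}p_\eta(x)=\exp\big\{f(m(\eta))+\eta^\top(x-m(\eta))\big\}.\tag{2}
$$
The following facts are standard.

**Proposition 2.2.** Under Assumption 2.1, the least squares fit of $f(X)$ on $(1,X)$ for $X\sim p_\eta$ is $f(m(\eta))+\phi(\eta)^\top(x-m(\eta))$, where
$$
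\phi(\eta)\coloneqq\nabla f(m(\eta)).
$$
The function $\mathcal E$ attains its maximum, every maximiser satisfies $\phi(\eta)=\eta$, and $\Delta=\log Z-\max\mathcal E$.

The exact LSVI iteration is $\eta\leftarrow(1-\varepsilon)\eta+\varepsilon\phi(\eta)$. At a fixed point, $\log q_\eta$ is the fitted regression function, intercept included.

### 2.1 The size of the residual

Let $H(x)=\nabla^2f(x)$. This matrix has zero diagonal and is multi-affine in $x$, so its norms are maximised over $[-1,1]^d$ at vertices.

**Assumption 2.3.** The numbers $\sigma>0$ and $L\ge0$ satisfy $\|H(x)\|_F^2\le2\sigma^2$ and $\|H(x)\|\le L$ for all $x\in[-1,1]^d$.

Such numbers always exist, and $L=\sqrt2\sigma$ is always admissible. Let $\sigma_f^2=\frac12\max_x\|H(x)\|_F^2$, and let $r^2(\eta)$ be the residual variance of the regression under $p_\eta$.

**Proposition 2.4.** Under Assumption 2.1, $r(\eta)\le\sigma_f\max_iv_i(\eta)$. In the binary case,
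$$
\sigma_f=\sup_\eta\frac{r(\eta)}{\max_iv_i(\eta)},
$$
and if $f$ has degree $k\ge2$, then also $\sigma_f\le4^{k-1}\sup_\eta r(\eta)$.

In words, $\sigma_f$ is the worst-case size of the residual, relative to the variance of the covariates.

## 3 The sum of the approximate fixed points

Define
$$
\ell\coloneqq\log(e+d/\sigma^2),\qquad\rho\coloneqq50(1+L)\sigma\ell,\qquad\mathcal F\coloneqq\{\eta:\|\phi(\eta)-\eta\|\le\rho\}.\tag{3}
$$
The set $\mathcal F$ contains the parameters that a full LSVI step moves by at most $\rho$. It is compact, because $\phi$ is bounded and continuous. We remove near-duplicates as follows.

> **Selection rule.** Start from $\mathcal F$. While points remain, select a remaining point that maximises $\mathcal E$, and discard all points at distance less than $16\rho$ from it.

By compactness, the rule stops after selecting finitely many points $\eta_1,\dots,\eta_K$. The first is a global maximiser of $\mathcal E$, hence an exact fixed point. Set
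$$
q\coloneqq\sum_{k=1}^Kq_{\eta_k},\qquad S\coloneqq\int q\,d\nu=\sum_{k=1}^Ke^{\mathcal E(\eta_k)},\qquad\bar q\coloneqq q/S.
$$
No mixture weights are fitted.

**Theorem 3.1 (Recovery of the target).** Under Assumptions 2.1 and 2.3,
$$
-3\sigma^2\ell\le\log Z-\log S\le260\rho^2,\tag{4}
$$
and
$$
\mathrm{KL}(\bar q\mid\bar\pi)+\mathrm{KL}(\bar\pi\mid\bar q)\le260\rho^2.\tag{5}
$$

The dimension enters only through $\ell$. For bounded $L$, the errors are $o(d)$ whenever $\sigma^2=o(d)$, and $\mathcal O(\log^2d)$ when $\sigma$ is bounded. The next proposition shows that the order $\sigma^2$ cannot be improved.

**Proposition 3.2.** In the binary case, let $f(x)=\frac12x^\top Jx$, where $J$ is symmetric with zero diagonal, non-negative entries and $\|J\|\le1/2$. Then $K=1$ and $\log Z-\log S=\Delta\ge\sigma_f^2/3$.

**Remark 3.3.** The closest results are those of Eldan and Gross [9] and Austin [7]. They approximate a low-complexity Gibbs measure, in transport distance, by a mixture of product measures that nearly solve the mean-field equations. Theorem 3.1 has no complexity assumption, identifies the weights, and controls both KL divergences. The hypotheses are not nested, since low complexity does not bound $\sigma$ or $L$. The idea that a partition function is a sum over solutions of mean-field equations comes from spin glass physics; see De Dominicis and Young [10].

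**Remark 3.4.** The proof runs the Gibbs sampler for $\bar\pi$ during $\ell$ sweeps. Reversibility forces $\nabla f$ to move by only $\mathcal O(\sigma\ell)$ in that time, whether or not the sampler mixes. The sampler therefore behaves like independent resampling in the frozen field $\nabla f(X_0)$, and this field must be an approximate fixed point. The first step uses the forward–backward martingale decomposition of Lyons and Zheng [11], in the manner of [12]. The second is related to the comparisons of Gibbs samplers in [13, 14].

## 4 A single product approximation

Let $G\sim N(0,I_d)$ and
$$
W\coloneqq\mathbb E\max_{x\in[-1,1]^d}\|H(x)G\|.
$$
For comparison, $2\sigma_f^2=\max_x\mathbb E\|H(x)G\|^2$.

**Theorem 4.1 (Error of mean-field VI).** Assume 2.1 and 2.3.

1. Let $K_{\rm eff}\coloneqq\sum_ke^{\mathcal E(\eta_k)-\mathcal E(\eta_1)}\le K$. Then
$$
\log K_{\rm eff}-3\sigma^2\ell\le\Delta\le\log K_{\rm eff}+260\rho^2.
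$$
2. For a universal constant $C$, $\log K\le CW^2\ell$. Hence $\Delta\le260\rho^2+CW^2\ell$.
3. If $\mathrm{KL}(p_\eta\mid\bar\pi)$ is $\alpha$-strongly convex as a function of the mean $m(\eta)$, with $\alpha>0$, then $\Delta\le3(1+L/\alpha)^2\rho^2$.

The Gaussian width of the set of gradients of $f$ is at most $\sqrt d\,W$. In the binary case, inserting this in the theorem of Augeri [8] gives $\Delta/d=\mathcal O(W/\sqrt d)$. Since $\sigma_f=\mathcal O(W)$, part 2 squares this relative error for bounded $L$, up to logarithms.

The hypothesis of part 3 follows from the relative strong convexity used in [1] to prove convergence of LSVI. That assumption therefore also controls the accuracy of the limit. It is a condition on the variational objective, whereas [4] requires the target itself to be log-concave.

The term $\log K_{\rm eff}$ cannot be dropped in general.

**Proposition 4.2.** For all large $d$, there is a binary target satisfying Assumption 2.3 with $\sigma=L=256$ for which $\Delta\ge d/1024-\mathcal O(1)$.

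For this target, every product measure has an error of order $d$, while $\bar q$ has an error $\mathcal O(\log^2d)$.

## 5 Examples

### 5.1 Pairwise models

Let $f(x)=h^\top x+\frac12x^\top Jx$, with $J\ne0$ symmetric and of zero diagonal. Then $H=J$ and $W\le\|J\|_F$. Theorem 4.1 with $\sigma=\|J\|_F$ gives the following.

**Corollary 5.1.** For every $h$, and all $\nu_i$ as in Assumption 2.1,
$$
\Delta\le C(1+\|J\|)^2\,\|J\|_F^2\,\log^2\big(e+d/\|J\|_F^2\big),
$$
where $C$ is universal.

For Ising models, earlier bounds in terms of $\|J\|_F$ are $o(d)$ when $\|J\|_F^2=o(d)$ [15], $\mathcal O((d\|J\|_F)^{2/3})$ [16], and $\mathcal O(\sqrt d\,\|J\|_F)$ [8]. Eldan [17] has sharper bounds when $J$ is nearly of low rank.

Consider couplings $\pm\beta/n$ on the edges of an $n$-regular graph, with any fixed $\beta$. Corollary 5.1 gives $\mathcal O(d\,n^{-1}\log^2n)$, in place of $\mathcal O(d\,n^{-1/2})$ from [8]. The corollary also covers linear regression with known noise variance and independent bounded priors, studied in [18], once the diagonal of the Gram matrix is absorbed into $\nu$.

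### 5.2 Exponential random graphs

Let $x\in\{-1,1\}^d$, $d=\binom N2$, encode a graph on $N$ vertices through the edge indicators $y_e=(1+x_e)/2$. For a simple graph $\Gamma$ with $v(\Gamma)$ vertices, let $\mathrm{inj}(\Gamma,y)$ count the injective homomorphisms from $\Gamma$ to this graph. We consider the dense scaling of [19],
$$
f(x)=\sum_{j=1}^s\beta_jN^{2-v(\Gamma_j)}\,\mathrm{inj}(\Gamma_j,y).
$$

**Corollary 5.2.** For $N\ge2$, $\Delta\le CN\log^2N$, where $C$ depends only on the graphs $\Gamma_j$ and on a bound for the $|\beta_j|$. There is an edge and two-star model with bounded coefficients for which $\Delta$ is at least of order $N$.

The bound holds in every phase, including at phase transitions. The gradient set of these models has width $\mathcal O(N^{3/2})$, so [8] gives $\Delta=\mathcal O(N^{3/2})$. We know of no better earlier bound valid for all coefficients.

### 5.3 Variable selection

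Consider the model $y\sim N(X\operatorname{diag}(\gamma)\beta,I)$, with $\beta\sim N(0,\tau^2I)$ and independent non-degenerate Bernoulli priors on the entries of $\gamma\in\{0,1\}^d$. This is the variable selection problem of [1] with known noise variance. The target is the posterior of $x=2\gamma-1$, with $\beta$ integrated out. Its log-density generally has degree $d$.

Let $\Lambda$ be the diagonal part of $X^\top X+\tau^{-2}I$, and define $Q$ and $b$ by
$$
I+Q=\Lambda^{-1/2}(X^\top X+\tau^{-2}I)\Lambda^{-1/2},\qquad b=\Lambda^{-1/2}X^\top y.
$$

**Proposition 5.3.** Suppose $Q\ne0$ and $a\coloneqq\max_i\sum_j|Q_{ij}|<1$. Then Assumption 2.3 holds with $L=\kappa$ and $\sigma=\kappa\|Q\|_F$, where $\kappa=(1+\|b\|_\infty^2)/(1-a)^3$.

For bounded $\kappa$, the error in Theorem 3.1 is thus the sum of squared (regularised) correlations between predictors, up to logarithms. The constant $\kappa$ need not be small.

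## 6 Limitations

Theorem 3.1 is about approximate fixed points. We do not prove it for exact ones, although Theorem 4.1 gives conditions under which a single exact fixed point suffices. The selection rule defines an approximation and is not an efficient algorithm, since $K$ may be exponential.

The quantities $\sigma$ and $L$ are suprema over the cube, so one run of LSVI does not certify them. We do not know whether the factors $(1+L)^2$ and $\ell^2$ can be reduced, and the numerical constants are not optimised. Unbounded coordinates and Gaussian families with a learned covariance are not covered.

## A Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the coordinate vectors, and $\mathsf H$ for Shannon entropy. From (3),
$$
\ell\ge1,\qquad de^{-\ell}\le\sigma^2.\tag{6}
$$
If $x$ and $x'$ differ only in coordinate $i$, multi-affinity gives
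$$
\nabla f(x')-\nabla f(x)=(x_i'-x_i)H(x)e_i.\tag{7}
$$
Besides textbook inequalities, we use two published results.

- **Concentration** [20, Theorem 6.7]. Let $X$ have independent coordinates, and let $g_i(x)$ be the infimum of $g(x)$ over the $i$-th coordinate. If $\sum_i(g-g_i)^2\le v$ everywhere, then $P(g(X)>\mathbb Eg(X)+s)\le e^{-s^2/(2v)}$ for $s>0$.
- **Sudakov's inequality** [21, Section 7.4]. A bounded set $T\subset\mathbb R^d$ with $\mathbb E\sup_{t\in T}G^\top t\le w$ can be covered by at most $\exp(Cw^2/\epsilon^2)$ balls of radius $\epsilon$, where $C$ is universal.

## B Proofs

### B.1 The regression and its residual

*Proof of Proposition 2.2.* With $m=m(\eta)$, Taylor's formula reads
$$
f(x)=\sum_{U\subset\{1,\dots,d\}}\partial_Uf(m)\prod_{i\in U}(x_i-m_i).\tag{8}
$$
The terms are orthogonal under $p_\eta$. This gives the regression, and also $\mathbb E_\eta f=f(m)$, which was used in (2).

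Now let $p$ be any product law with mean $m$ and finite divergence from $\nu$. As a function of its $i$-th factor, $\mathrm{KL}(p\mid\bar\pi)$ equals a constant plus the divergence from that factor to the law proportional to $e^{\partial_if(m)x_i}\nu_i(dx_i)$. Here $\partial_if(m)$ does not depend on $m_i$.

Replacing the factors in turn by these laws does not increase the divergence. It produces some $p_\eta$ with $|\eta_i|\le\max_{[-1,1]^d}|\partial_if|$. Thus (1) reduces to maximising the continuous function $\mathcal E$ on a compact set. At a maximiser, no replacement can strictly decrease the divergence. Since the $\nu_i$ are non-degenerate, this forces $\eta=\phi(\eta)$. ∎

*Proof of Proposition 2.4.* Put $c_U=(\partial_Uf(m))^2\prod_{i\in U}v_i$. By (8),
$$
r^2(\eta)=\sum_{|U|\ge2}c_U\le\sum_U\binom{|U|}2c_U=\sum_{i<j}v_iv_j\,\mathbb E_\eta H_{ij}(X)^2\le\sigma_f^2\max_iv_i^2.
$$
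In the binary case, take a vertex $x$ maximising $\|H(x)\|_F$, and choose $\eta$ with $m(\eta)=sx$, $|s|<1$. All $v_i$ equal $1-s^2$. The terms with $|U|=2$ give
$$
r(\eta)\ge(1-s^2)\|H(sx)\|_F/\sqrt2.
$$
Letting $s\uparrow1$ proves the formula for $\sigma_f$.

For $|s|\le1/2$, the same inequality gives $\|H(sx)\|_F/\sqrt2\le\frac43\sup r$. The map $s\mapsto H(sx)$ is a polynomial of degree at most $k-2$. A scalar polynomial of that degree bounded by one on $[-\frac12,\frac12]$ is bounded at $1$ by the Chebyshev value $T_{k-2}(2)\le4^{k-2}$. Applying this to linear functionals of $H(sx)$ proves the last claim. ∎

### B.2 The gradient moves slowly along the Gibbs sampler

Let $(X_s)_{0\le s\le\ell}$ be the continuous-time Gibbs sampler. In state $x$, each coordinate $i$ is redrawn at rate one from the law proportional to $e^{\partial_if(x)z}\nu_i(dz)$. This is its conditional law under $\bar\pi$, so the process is reversible with respect to $\bar\pi$.

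Let $\mathcal G$ be the generator. We write $\mathbb E_x$ when $X_0=x$, and $\mathbb E$ when $X_0\sim\bar\pi$. Define
$$
\xi_s=\nabla f(X_s),\qquad m_s=m(\xi_s),
$$
$$
D_0(x)=\Big(\mathbb E_x\sup_{s\le\ell}\|\xi_s-\xi_0\|^2\Big)^{1/2},\qquad D=D_0+2\sigma.
$$

**Lemma B.1.** We have $(\mathbb E\,D(X_0)^{2\ell})^{1/(2\ell)}\le29\sigma\ell$.

*Proof.* Consider the vector martingale
$$
M_s=\xi_s-\xi_0-\int_0^s(\mathcal G\nabla f)(X_u)\,du.
$$
By (7), an update of coordinate $i$ in state $x$ makes $M$ jump by at most $2\|H(x)e_i\|$. Moreover, $\sum_i4\|H(x)e_i\|^2\le8\sigma^2$.

Let $\psi(z)=\exp\sqrt{1+\|z\|^2}$. The function $\log\psi$ is 1-Lipschitz, and $\|\nabla^2\psi\|\le2\psi$. Hence, for $\|w\|\le1$,
$$
\psi(z+w)-\psi(z)-\nabla\psi(z)^\top w\le e\,\psi(z)\|w\|^2.
$$
The jumps of $M/(3\sigma)$ have norm at most one. The drift of $\psi(M_s/(3\sigma))$ is therefore at most $8e/9<3$ times its value. So $e^{-3s}\psi(M_s/(3\sigma))$ is a non-negative supermartingale started at $e$.

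With $M^*=\sup_{s\le\ell}\|M_s\|$, the maximal inequality gives
$$
P\big(M^*\ge3\sigma(1+3\ell+u)\big)\le e^{-u},\qquad u\ge0.
$$
A standard exponential variable has $L^p$ norm at most $p$ for $p\ge1$. Thus $M^*$ has $L^{2\ell}$ norm at most $3\sigma(1+5\ell)\le18\sigma\ell$.

Let $\hat M$ be the same martingale built from the time-reversed path. By stationarity and reversibility, it has the same law as $M$. Outside jump times,
$$
\hat M_\ell-\hat M_{\ell-s}=\xi_0-\xi_s-\int_0^s(\mathcal G\nabla f)(X_u)\,du.
$$
Subtracting this from $M_s$ cancels the integrals:
$$
2(\xi_s-\xi_0)=M_s-\hat M_\ell+\hat M_{\ell-s}.
$$
Hence $\sup_s\|\xi_s-\xi_0\|\le\frac12M^*+\hat M^*$, which has $L^{2\ell}$ norm at most $27\sigma\ell$. Since $2\ell\ge2$, conditional Jensen's inequality gives the same bound for $D_0(X_0)$. Adding $2\sigma$ concludes the proof. ∎

### B.3 Freezing the field

**Lemma B.2.** For every starting point $x$, with $\xi_0=\nabla f(x)$ and $m_0=m(\xi_0)$,
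$$
\|\mathbb E_xX_\ell-m_0\|\le D(x),\tag{9}
$$
$$
\|\phi(\xi_0)-\xi_0\|\le(1+L)D(x),\tag{10}
$$
$$
\mathbb E_x\big[f(X_\ell)-\log q_{\xi_0}(X_\ell)\big]\le(1+L)D(x)^2.\tag{11}
$$

*Proof.* Set $a_s=e^{s-\ell}$ and
$$
Y_s=m_0+a_s(X_s-m_0)\in[-1,1]^d.
$$
Then $Y_\ell=X_\ell$ and $\int_0^\ell a_s\,ds\le1$. By (6), $\|Y_0-m_0\|\le2\sqrt d\,e^{-\ell}\le2\sigma$.

Let $g$ be multi-affine. The explicit time dependence of $g(Y_s)$ contributes the drift $a_s\nabla g(Y_s)^\top(X_s-m_0)$. A redrawn coordinate $i$ has mean $m_{s,i}$, and $g$ is affine in that coordinate. The jumps therefore contribute exactly $a_s\nabla g(Y_s)^\top(m_s-X_s)$. Dynkin's formula gives
$$
\mathbb E_x[g(X_\ell)\mid X_s]=g(Y_s)+\int_s^\ell a_u\,\mathbb E_x\big[\nabla g(Y_u)^\top(m_u-m_0)\mid X_s\big]\,du.\tag{12}
$$
Since $m$ is 1-Lipschitz, $\mathbb E_x\|m_u-m_0\|^2\le D_0^2$, where $D_0=D_0(x)$. We apply (12) three times.

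First, take for $g$ the coordinate functions, and $s=0$. This gives $\|\mathbb E_xX_\ell-Y_0\|\le D_0$, and (9) follows.

Second, take for $g$ the partial derivatives of $f$. Then
$$
\nabla f(Y_s)-\xi_0=\mathbb E_x[\xi_\ell-\xi_0\mid X_s]-\int_s^\ell a_u\,\mathbb E_x[H(Y_u)(m_u-m_0)\mid X_s]\,du.
$$
By Minkowski's and Jensen's inequalities,
$$
\big(\mathbb E_x\|\nabla f(Y_s)-\xi_0\|^2\big)^{1/2}\le(1+L)D_0.\tag{13}
$$
Now $\phi(\xi_0)=\nabla f(m_0)$ is within $2L\sigma$ of $\nabla f(Y_0)$. So (13) at $s=0$ proves (10).

Third, take $g=f-\log q_{\xi_0}$. By (2), $g(m_0)=0$ and $\nabla g=\nabla f-\xi_0$. Taylor's inequality at $Y_0$ and (13) give
$$
g(Y_0)\le2\sigma(1+L)D_0+2L\sigma^2.
$$
By Cauchy–Schwarz and (13), the integral in (12) at $s=0$ is at most $(1+L)D_0^2$. The sum of these two bounds is at most $(1+L)(D_0+2\sigma)^2$, which is (11). ∎

Lemma B.1, inequality (10) and Markov's inequality show that the gradient at a typical point is an approximate fixed point:
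$$
P\big(\nabla f(X_0)\notin\mathcal F\big)\le(29/50)^{2\ell}\le e^{-\ell}.\tag{14}
$$
The next lemma lets us replace $\nabla f(X_0)$ by a nearby parameter.

**Lemma B.3.** Let $\hat\eta(x)$ be a measurable function with finitely many values, such that $\mathcal E(\hat\eta(x))\ge\mathcal E(\nabla f(x))$ for all $x$. Let $R(x)=\|\hat\eta(x)-\nabla f(x)\|$. Then
$$
\mathbb E\big[f(X_\ell)-\log q_{\hat\eta(X_0)}(X_\ell)\big]\le\rho^2+\mathbb E\,R(X_0)^2.
$$

*Proof.* Fix $x$ and write $\hat\eta=\hat\eta(x)$. For every $y$,
$$
\log\frac{q_{\xi_0}(y)}{q_{\hat\eta}(y)}=\big[\mathcal E(\xi_0)-\mathcal E(\hat\eta)\big]+\big[A(\hat\eta)-A(\xi_0)-m_0^\top(\hat\eta-\xi_0)\big]+(\xi_0-\hat\eta)^\top(y-m_0).
$$
The first bracket is non-positive. The second is at most $R^2/2$, because $\nabla^2A\preceq I$. Take $y=X_\ell$ and use (9) and (11):
$$
\mathbb E_x[f(X_\ell)-\log q_{\hat\eta}(X_\ell)]\le(1+L)D^2+\tfrac12R^2+RD\le(\tfrac32+L)D^2+R^2.
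$$
By Lemma B.1, $(\frac32+L)\,\mathbb E\,D^2\le\frac32(29/50)^2\rho^2\le\rho^2$. ∎

### B.4 Proof of the main theorem

We first show that the components of $\bar q$ barely overlap. Draw an index $I$ with probabilities $w_k=e^{\mathcal E(\eta_k)}/S$, and then draw $X\sim p_{\eta_I}$. Thus $X\sim\bar q$.

**Lemma B.4.** We have $\mathsf H(I\mid X)\le3\sigma^2\ell$.

*Proof.* Fix $\eta\in\mathcal F$ and let $g(x)=\|\nabla f(x)-\phi(\eta)\|$. Multi-affinity gives $\mathbb E_\eta\nabla f=\phi(\eta)$. By the Efron–Stein inequality and (7),
$$
\mathbb E_\eta g^2\le\sum_iv_i\,\mathbb E_\eta\|H(X)e_i\|^2\le2\sigma^2.
$$
Given $x$, choose a unit vector $u$ with $g(x)=u^\top(\nabla f(x)-\phi(\eta))$. By (7), changing coordinate $i$ lowers $g$ by at most $2|u^\top H(x)e_i|$. The squares of these numbers sum to at most $8\sigma^2$.

The concentration inequality of Appendix A then shows that $g\le\sqrt2\sigma+4\sigma\sqrt\ell\le\rho$ with $p_\eta$-probability at least $1-e^{-\ell}$. On this event, $\|\nabla f(X)-\eta\|\le2\rho$.

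The selected points are $16\rho$-separated. So the one nearest to $\nabla f(X)$ is $\eta_I$, except with probability at most $e^{-\ell}<1/2$. Fano's inequality gives
$$
\mathsf H(I\mid X)\le e^{-\ell}(1+\ell+\log K).
$$
The set $\mathcal F$ lies in the ball of radius $L\sqrt d+\rho$ around $\nabla f(0)$. Comparing volumes,
$$
\log K\le d\log\Big(1+\frac{L\sqrt d+\rho}{8\rho}\Big)\le d\log\Big(\frac98+\frac{\sqrt d}{400\sigma}\Big)\le d\ell.
$$
By (6), $\mathsf H(I\mid X)\le3d\ell e^{-\ell}\le3\sigma^2\ell$. ∎

*Proof of Theorem 3.1.* Bayes' rule gives $P(I=k\mid X)=q_{\eta_k}(X)/q(X)$. Also, $\mathbb E_\eta[\log q_\eta-f]=0$ for every $\eta$. Hence
$$
\mathbb E_{\bar q}[\log q-f]=\mathbb E\big[\log q(X)-\log q_{\eta_I}(X)\big]=\mathsf H(I\mid X).
$$
Setting $B=\mathbb E_{\bar\pi}[f-\log q]$, we obtain
$$
\mathrm{KL}(\bar q\mid\bar\pi)=\mathsf H(I\mid X)+\log\frac ZS,\qquad\mathrm{KL}(\bar\pi\mid\bar q)=B-\log\frac ZS.\tag{15}
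$$

To bound $B$, we define $\hat\eta$ in two cases.

- If $\nabla f(x)\in\mathcal F$, let $\hat\eta(x)$ be the first selected point at distance less than $16\rho$ from $\nabla f(x)$. The point $\nabla f(x)$ had not been discarded when $\hat\eta(x)$ was selected, so $\mathcal E(\hat\eta(x))\ge\mathcal E(\nabla f(x))$.
- Otherwise, let $\hat\eta(x)=\eta_1$, which maximises $\mathcal E$ globally. Since $\eta_1=\nabla f(m(\eta_1))$, we have $R(x)\le2L\sqrt d$.

By (14) and (6),
$$
\mathbb E\,R(X_0)^2\le256\rho^2+4L^2de^{-\ell}\le257\rho^2.
$$
We have $X_\ell\sim\bar\pi$, and $q\ge q_{\hat\eta(X_0)}$ pointwise. Lemma B.3 therefore gives $B\le258\rho^2$.

Both divergences in (15) are non-negative, so
$$
-\mathsf H(I\mid X)\le\log(Z/S)\le B.
$$
With Lemma B.4, this proves (4). The sum of the two divergences is $B+\mathsf H(I\mid X)\le258\rho^2+3\sigma^2\ell$, which proves (5). ∎

### B.5 Counting the approximate fixed points

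*Proof of Theorem 4.1.* Part 1 follows from (4) and the identity $\Delta=\log K_{\rm eff}+\log(Z/S)$.

For part 2, let $\eta\in\mathcal F$ and $R\ge8\rho$. If $\|\eta'-\eta\|\le R$, integrating $H$ along the segment from $m(\eta)$ to $m(\eta')$ gives
$$
G^\top(\phi(\eta')-\phi(\eta))\le R\max_x\|H(x)G\|.
$$
By Sudakov's inequality, the image under $\phi$ of the ball of radius $R$ around $\eta$ is covered by at most $e^{C'W^2}$ balls of radius $R/8$, with $C'$ universal.

Every point of $\mathcal F$ is within $\rho\le R/8$ of its image. So the part of $\mathcal F$ in the original ball is covered by as many balls of radius $R/4$. Recentring them, it is covered by as many balls of radius $R/2$ with centres in $\mathcal F$.

Start from the ball of radius $2L\sqrt d+\rho$ around $\eta_1$, which contains $\mathcal F$, and repeat this halving. Since $L\sqrt d/\rho\le\sqrt d/\sigma$, the radius falls below $8\rho$ after $\mathcal O(\ell)$ steps. Each ball then contains at most one selected point. Hence $\log K\le CW^2\ell$.

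For part 3, the gradient of $\mathrm{KL}(p_\eta\mid\bar\pi)$ with respect to the mean is $\eta-\phi(\eta)$. It vanishes at $\eta_1$. For $\eta\in\mathcal F$, strong convexity therefore gives $\|m(\eta)-m(\eta_1)\|\le\rho/\alpha$, and
$$
\|\eta-\eta_1\|\le\rho+\|\phi(\eta)-\phi(\eta_1)\|\le(1+L/\alpha)\rho.
$$
Apply Lemma B.3 with $\hat\eta\equiv\eta_1$. Its left-hand side equals $\Delta+\mathrm{KL}(\bar\pi\mid p_{\eta_1})$. Using (14) and (6) as before,
$$
\Delta\le\rho^2+(1+L/\alpha)^2\rho^2+4L^2\sigma^2\le3(1+L/\alpha)^2\rho^2.\qquad∎
$$

### B.6 Lower bounds

*Proof of Proposition 3.2.* Here $\phi(\eta)=J\tanh\eta$, so $\|\phi(\eta)\|\le\|\eta\|/2$. The only exact fixed point is $\eta_1=0$, and $\mathcal F$ lies within distance $2\rho$ of it. Thus $K=1$ and $S=1$.

Every monomial has a non-negative mean under $\nu$. Therefore
$$
Z=\int\prod_{i<j}(\cosh J_{ij}+x_ix_j\sinh J_{ij})\,d\nu\ge\prod_{i<j}\cosh J_{ij}.
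$$
Finally, $\log\cosh t\ge t^2/3$ for $|t|\le1/2$, and $\sigma_f^2=\sum_{i<j}J_{ij}^2$. ∎

*Proof of Proposition 4.2.* By Hoeffding's inequality, $\nu(c^\top x>d/2)\le e^{-d/8}$ for each vertex $c$. A greedy choice thus yields a set $\mathcal C$ of $\lfloor e^{d/1024}\rfloor$ vertices with pairwise inner products at most $d/2$. On $\{-1,1\}^d$, define
$$
f=\sum_{c\in\mathcal C}f_c,\qquad f_c(x)=\frac{128}d\Big(c^\top x-\frac{7d}8\Big)_+^2.
$$
The supports of the $f_c$ are Hamming balls of radius less than $d/16$, and their centres are at distance at least $d/4$. For $d>16$, each two-dimensional face of the cube meets at most one support. Taking second differences gives $|H_{ij}(x)|\le256/d$ at the vertices, so $\|H\|_F\le256$.

Let $z$ be the integral of $e^{f_c}$ over the support of $f_c$. It does not depend on $c$, and $z\ge2^{-d}e^{2d}\ge1$. Thus $Z\ge|\mathcal C|z$ and $\int e^{f_c}d\nu\le2z$.

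Consider a product law with mean $m$. For distinct $c,c'\in\mathcal C$, we have $(c+c')^\top m\le\|c+c'\|_1\le3d/2$. So at most one $c$ satisfies $c^\top m>13d/16$.

By Hoeffding's inequality, the support of every other $f_c$ has probability at most $e^{-d/512}$. Since $f_c\le2d$, these terms together contribute at most $2de^{-d/1024}$ to the mean of $f$. Hence
$$
\max\mathcal E\le\log(2z)+2de^{-d/1024},
$$
and $\Delta\ge\log|\mathcal C|-\mathcal O(1)$. ∎

### B.7 The examples

*Proof of Corollary 5.2.* Identify $u,w\in\mathbb R^d$ with symmetric $N\times N$ matrices $U,V$ of zero diagonal. Then $u^\top H(x)w$ is a sum of boundedly many terms, with bounded coefficients, of the form
$$
N^{2-v}\sum_{\iota\ \text{injective}}U_{\iota(a)\iota(b)}\,V_{\iota(c)\iota(c')}\prod_{\text{other edges }jk}y_{\iota(j)\iota(k)}.
$$
Here $ab$ and $cc'$ are distinct edges of some $\Gamma_j$, which has $v$ vertices.

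Fix $\iota$ outside $\{c,c'\}$. The product and the injectivity constraint factor into a function of $\iota(c)$ times a function of $\iota(c')$, both with values in $[0,1]$. The constraint $\iota(c)\ne\iota(c')$ can be dropped, because $V$ has zero diagonal. There are two cases.

- The edges are disjoint. The inner sum is at most $|U_{\iota(a)\iota(b)}|\,N\|V\|$ in absolute value. The full sum is at most $N^{v-4}\cdot N\|U\|_F\cdot N\|V\|$.
- The edges share a vertex, say $b=c$. The inner sum is at most $\|Ue_{\iota(a)}\|\sqrt N\|V\|$ in absolute value. The full sum is at most $N^{v-3}\cdot\sqrt N\|U\|_F\cdot\sqrt N\|V\|$.

Both bounds equal $N^{v-2}\|U\|_F\|V\|$. Since $\|U\|_F=\sqrt2\|u\|$, we get $\|H(x)w\|\le C\|V\|$ for all $x$.

As $\|V\|\le\sqrt2\|w\|$, we may take $L=\mathcal O(1)$. For a standard Gaussian $w$, $\mathbb E\|V\|^2=\mathcal O(N)$ [21, Section 4.4]. So $W=\mathcal O(\sqrt N)$, and we may take $\sigma$ to be a constant multiple of $\sqrt N$. Part 2 of Theorem 4.1 gives the upper bound.

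For the lower bound, let $J_{ee'}=1/(4N)$ when the distinct edges $e,e'$ share a vertex, and $J_{ee'}=0$ otherwise. Up to an additive constant, $\frac12x^\top Jx$ is an edge and two-star model with bounded coefficients. It has $\|J\|\le1/2$ and $\sigma_f^2=(N-1)(N-2)/(32N)$. Proposition 3.2 applies. ∎

*Proof of Proposition 5.3.* For $t\in[0,1]^d$ and $T=\operatorname{diag}(t)$, let
$$
\tilde f(t)=\tfrac12b^\top T(I+QT)^{-1}b-\tfrac12\log\det(I+QT).
$$
Gaussian integration shows that the log-posterior of $\gamma$ is $\tilde f(\gamma)$ plus an affine function. Set $c=(I+QT)^{-1}b$ and $P=(I+QT)^{-1}Q$, a symmetric matrix. Differentiation gives
$$
\partial_i\tilde f=\tfrac12c_i^2-\tfrac12P_{ii},\qquad\partial_i\partial_j\tilde f=-c_ic_jP_{ij}+\tfrac12P_{ij}^2.
$$
Let $|Q|$ be the entrywise absolute value of $Q$, and let $\bar P=\sum_{k\ge1}|Q|^k$. The Neumann series gives, uniformly in $t$,
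$$
\|c\|_\infty\le\frac{\|b\|_\infty}{1-a},\qquad|P_{ij}|\le\bar P_{ij}\le\frac1{1-a}.
$$
At a vertex $x$ and for $i\ne j$, $H_{ij}(x)$ is a quarter of the integral of $\partial_i\partial_j\tilde f$ over a two-dimensional face of $[0,1]^d$. Hence
$$
|H_{ij}(x)|\le\frac{1+\|b\|_\infty^2}{(1-a)^2}\,\bar P_{ij}.
$$
The matrix $|Q|$ is symmetric with row sums at most $a$, so its spectral norm is at most $a$. Therefore $\|\bar P\|\le1/(1-a)$ and $\|\bar P\|_F\le\|Q\|_F/(1-a)$. The entrywise bound on $H$ now gives $\|H\|\le\kappa$ and $\|H\|_F\le\kappa\|Q\|_F$. ∎
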